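# A Short Analysis of the Agora Algorithm for Learning With Scarce Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agora is an algorithm of de Wynter that alternates data augmentation with the pruning of a hyperparameter search space $\Theta$. Its main theorem says that it improves on an enumeration of $\Theta$ by a factor between $1$ and $2(1-2^{-|\Theta|})$, and that no other hyperparameter set does better on the final dataset. We prove the theorem, exactly as printed, in two lines. The proof is short because one hypothesis can never be satisfied. We do not prove the intended statement, because it is false: with an error-free labeler and all the other hypotheses in force, the upper bound and the claim about hyperparameters both fail, for every $|\Theta|\ge 2$. We then give a corrected theorem. Under explicit conditions on memory and pruning, each iteration divides the expected evaluation error by at least three, and this rate is attained. None of the proofs uses homology or any lemma of the original paper.

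## 1 Introduction

A learner with too few examples can try to manufacture more. One way is to find the evaluation points it gets wrong, generate points close to them, have a second model label these, and train again. Agora [1] runs this loop while discarding the hyperparameters that perform worst.

The correctness theorem for Agora [1, Theorem 1] is reached through six lemmas, which connect sample complexity to the homology of a manifold. We ask how much of this is needed. The answer depends on the hypothesis about the labeler, so we treat the printed and the intended versions of that hypothesis separately.

### 1.1 Contributions

Table 1 lists the names we borrow from [1].

| Name | Role |
|---|---|
| Timaeus, $f$ | The learner |
| Socrates, $S$ | The fixed classifier that labels synthetic points |
| $\tau$-function | The random map that generates a point near a given one |
| $\Theta$ | The finite family of hyperparameter sets $\theta\subset\mathbb R$ |

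*Table 1: The components of Agora.*

#### 1.1.1 The Original Correctness Bounds

Theorem 1 settles the original statement. As printed, it holds vacuously. Its lower bound holds for every input, with no hypotheses. Its other two conclusions become false if the hypothesis on Socrates is replaced by any condition that an error-free labeler satisfies. Under such a reading there is no proof, simple or otherwise.

#### 1.1.2 A Corrected Guarantee

Theorem 2 recovers, in expectation, the accuracy $1-2^{-|\Theta|}$ that [1] aims for, with a labeler that is right two times out of three. Its assumptions differ from those of [1], so it replaces the original theorem and is not a proof of it.

### 1.2 Outline

Section 2 credits earlier work. Sections 3 and 4 give the definitions and the algorithm. Section 5 proves both theorems, and Section 6 discusses them. Two supplementary verifications are in the appendices.

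## 2 Related Work

The closest work is [1] itself. We know of no other proof of its main theorem, and of no published correction. Two ideas used below come from there: the first iteration of Agora is an enumeration, and progress can be measured by counting mistakes on the evaluation set.

### 2.1 Data Expansion and Boosting

Growing a training set from misclassified points goes back at least to Hart [2]. Amin et al. [3] analyze a boosting-style loop that sends hard examples to a weak labeler, and show that the set of such examples shrinks geometrically. Theorem 2 uses the same mechanism, which we do not claim as new. What it adds is the treatment of Agora's selection and pruning steps.

### 2.2 Stability and Memory

The condition called perfect memory in [1] says that training accuracy is stable under adding one point. Conditions of this kind are familiar from the study of empirical risk minimization; see Mukherjee et al. [4]. Lemma 1 is a standard observation in that setting. Our example of a learner that satisfies the corrected hypothesis is the closure algorithm for intersection-closed classes [5, 6].

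### 2.3 Hyperparameter Optimization

Pruning can discard a configuration that starts badly and would have finished best. This is a well-known hazard, and it is why the analysis of successive halving by Jamieson and Talwalkar [7] depends on how fast the losses converge. Our counterexample produces the same effect within the hypotheses of [1].

## 3 Background: Notation and Definitions

### 3.1 Notation

Let $\mathcal P$ be a distribution with nonempty support $X\subset\mathbb R^m$, let $Y=\{0,1\}$, and let $c\colon X\to Y$ be the target concept. A *dataset* is a nonempty finite subset of $X\times Y$. The accuracy of $h\colon X\to Y$ on a dataset $F$ is

$$\operatorname{acc}(h,F)=\frac{|\{\langle x,y\rangle\in F: h(x)=y\}|}{|F|}.$$

Timaeus is a family $f(\cdot;w)$ indexed by a finite set $W$. Given a dataset $A$ and a hyperparameter set $\theta$, a training routine selects a member of this family, which we denote $h_{A,\theta}$.

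A sample is $(\epsilon,\delta,W)$-*representative* if, with probability at least $1-\delta$, the empirical error of every $f(\cdot;w)$ is within $\epsilon$ of its true error.

**Definition 1 (Perfect memory [1, Definition 3]).** Timaeus has *perfect memory* with $\theta$ if, whenever $A'$ is obtained from a dataset $A$ by adding one element of $X\times Y$,

$$\bigl|\operatorname{acc}(h_{A',\theta},A')-\operatorname{acc}(h_{A,\theta},A)\bigr|\le\frac1{|A|+1}.$$

### 3.2 Problem Statement

We are given a training set $D$, an evaluation set $E$, and a search space $\Theta$ of size $t$. The main theorem of [1] makes the following assumptions, among which we include the standing conditions on Agora's input.

- **(H1)** $X$ lies on a compact Riemannian submanifold $\mathcal X\subset\mathbb R^m$ of reach $\mu>0$. The sets $D$ and $E$ are disjoint samples from $\mathcal P$ labeled by $c$, and $E$ is i.i.d. and representative.
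- **(H2)** Timaeus has perfect memory with every $\theta\in\Theta$.
- **(H3)** The $\tau$-function stays on $\mathcal X$, and its parameter $\rho$ corresponds to the minimum $\rho/4$-covering number of $\mathcal X$.
- **(H4)** Positive and negative labels occur in equal proportion in $D$ and in $E$.
- **(H5)** $\operatorname{acc}(S,F)\ge 2/3$ for all $F\subset X\times Y$.

No equation for $\rho$ accompanies (H3) in [1], but the lemmas there take $0<\rho<\mu/2$. The counterexample in Theorem 1 works for every $\rho$ in that range.

### 3.3 The $\tau$-function

Under (H3), a call $\tau(x)$ returns a uniformly random point of $\mathcal X\setminus\{x\}$ within Euclidean distance $\rho/4$ of $x$. Each call uses fresh randomness.

## 4 The Agora Algorithm

We follow the pseudocode in [1, Algorithm 1]. Set $D^{(1)}=D$ and $\Theta^{(1)}=\Theta$. As long as $\Theta^{(k)}$ is nonempty, iteration $k$ takes three steps.

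1. **Select.** For each $\theta\in\Theta^{(k)}$, train $h_{k,\theta}:=h_{D^{(k)},\theta}$ and score it by its accuracy on $E$. The best model found so far, over all iterations, is the *incumbent*. Only a strictly better model replaces it.
2. **Augment.** For each $\langle x,y\rangle\in E$ that the incumbent gets wrong, draw $\tilde x=\tau(x)$. Unless $\tilde x$ is a point of $E$, append $\langle\tilde x,S(\tilde x)\rangle$ to the training set. The result is $D^{(k+1)}$.
3. **Prune.** Sort $\Theta^{(k)}$ by nondecreasing score. Choose a hyperparameter in the first set, and delete every set that contains it. The result is $\Theta^{(k+1)}$.

The output is the last incumbent. The rule for the choice in Step 3 plays no part below. When the members of $\Theta$ are nonempty and pairwise disjoint, Step 3 deletes exactly the first set, and there are $t$ iterations.

Let $D^*$ and $\theta^*$ be the final dataset and hyperparameter set. Let $a^*$ be the accuracy of the output on $E$, and put

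$$a^e=\max_{\theta\in\Theta}\operatorname{acc}(h_{D,\theta},E),\qquad b=\max_{\theta\in\Theta\setminus\{\theta^*\}}\operatorname{acc}(h_{D^*,\theta},E),$$

with $b=-\infty$ if $t=1$. The theorem in [1] concludes that $a^*=ra^e$ for some $1\le r\le 2(1-2^{-t})$, and that $a^*\ge b$. We separate these conclusions:

$$\textbf{(C1)}\ \ a^*\ge a^e,\qquad \textbf{(C2)}\ \ a^*\le 2(1-2^{-t})\,a^e,\qquad \textbf{(C3)}\ \ a^*\ge b.$$

*Remark 1.* Our results hold whether or not $D^*$ includes the last augmentation. They also hold whether $\theta^*$ means the last set to survive or the set that produced the output.

## 5 Correctness

We first state the outcome informally.

**Theorems 1 and 2 (Informal).** *The printed theorem is true because no input satisfies (H5). With an error-free Socrates, only (C1) survives. If Timaeus keeps its correct answers on $E$ and learns from nearby correct labels, and pruning spares the best hyperparameter set, then the error decays geometrically.*

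### 5.1 Outline of the Proof

The printed theorem needs no lemma. For the counterexample, Lemma 1 shows that every empirical risk minimizer has perfect memory. Lemma 2 then computes the whole run of Agora on two such learners, one of which starts worse and would finish better. Theorem 1 follows in Section 5.3. Section 5.4 proves the corrected guarantee, independently of the rest.

### 5.2 Proof of the Main Technical Lemma

**Lemma 1.** *If training with $\theta$ maximizes training accuracy over a fixed subset of $W$, then Timaeus has perfect memory with $\theta$.*

*Proof.* Let $a$ be the optimal accuracy on a dataset of $n$ points. Adding a point raises the optimal number of correct answers from $na$ to $na+j$, with $j\in\{0,1\}$. The accuracy changes by $(j-a)/(n+1)$, and $|j-a|\le1$. ∎

Now fix $t\ge2$ and $0\le\alpha<\beta<\gamma<1$, and consider the following input.

- $X=\mathcal X$ is the unit circle, whose reach is $1$. We identify it with $[0,1)$ through $x\mapsto(\cos2\pi x,\sin2\pi x)$. The distribution $\mathcal P$ is uniform.
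- $c$ is the indicator of the half circle $[\gamma/2,(1+\gamma)/2)$, and $S=c$.
- $D$ consists of one positive and one negative point, both in $(\gamma,1)$.
- $W=\{0,\alpha,\beta,\gamma\}$. The classifier $f(\cdot;w)$ disagrees with $c$ exactly on $[0,w)$.
- $\Theta=\{\theta_1,\dots,\theta_t\}$, where $\theta_i=\{i\}$. Training maximizes accuracy over $\{0,\gamma\}$ for $\theta_1$, and over $\{\alpha,\beta\}$ for every other $\theta_i$. Ties go to the larger weight.

For weights $u<v$, the two classifiers differ only on $[u,v)$, where $f(\cdot;u)$ is correct. So on any dataset labeled by $c$,

$$\text{training selects } u \text{ over } v \iff \text{the dataset has a point in } [u,v). \tag{1}$$

Let $e(w)$ be the fraction of $E$ that lies in $[0,w)$. This is the error of $f(\cdot;w)$ on $E$.

**Lemma 2.** *Let $0<\rho\le4(\beta-\alpha)$. Suppose $E$ has a point in $[\beta,\gamma)$, and a point $x$ with $|x-\frac{\alpha+\beta}2|<\frac{\beta-\alpha}4$. Then almost surely, however Agora breaks ties,*

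$$a^e=1-e(\beta),\qquad a^*=1-e(\alpha),\qquad b=1.$$

*Proof.* By (1), in the first iteration $\theta_1$ yields $\gamma$ and every other set yields $\beta$. Since $e(\gamma)>e(\beta)$, we get $a^e=1-e(\beta)$. The incumbent is $f(\cdot;\beta)$, and $\theta_1$ is pruned.

The incumbent is wrong at $x$, so Agora draws $\tau(x)$. Points at distance $d\le1/2$ in $\mathbb R/\mathbb Z$ are at Euclidean distance $2\sin\pi d\ge4d$. Hence $\tau$ moves $x$ by at most $\rho/16\le(\beta-\alpha)/4$, and $\tau(x)\in(\alpha,\beta)$. Almost surely $\tau(x)$ is not a point of $E$, so it belongs to every later training set.

All training sets are labeled by $c$, because $S=c$. By (1), every surviving hyperparameter set yields $\alpha$ from the second iteration on, so $a^*=1-e(\alpha)$. By (1) again, $\theta_1$ yields the weight $0$ on $D^*$. Since $f(\cdot;0)=c$ and $\theta_1\ne\theta^*$, we get $b=1$. ∎

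### 5.3 Proof of Theorem 1

**Theorem 1.**

1. *Assumptions (H1)–(H5) imply (C1)–(C3). That is, [1, Theorem 1] holds as printed.*
2. *(C1) holds for every input.*
3. *For every $t\ge2$ there is an input with $S=c$ that satisfies (H1)–(H4), and on which (C2) and (C3) both fail almost surely. Any $\rho\in(0,\mu/2)$ may be used.*

*Proof.* (1) Take any $x\in X$ and let $F=\{\langle x,1-S(x)\rangle\}\subset X\times Y$. Then $\operatorname{acc}(S,F)=0$, so no input satisfies (H5) and the implication holds vacuously.

(2) The first incumbent to complete an iteration has accuracy $a^e$, and the accuracy of the incumbent never decreases.

(3) Use the input of Section 5.2 with

$$\alpha=2^{-t-1},\qquad\beta=\tfrac12,\qquad\gamma=\tfrac34.$$

Let $p$ be any positive multiple of $2^{t+3}$. Let $E$ be disjoint from $D$ and have one point in each interval $(j/p,(j+1)/p)$, for $0\le j<p$. An i.i.d. sample of size $p$ has this form with positive probability.

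The weights and the endpoints $3/8$ and $7/8$ of the positive class are multiples of $1/p$. So $E$ is balanced, and $e(w)=w$ for every $w\in W$. In other words, every empirical error equals the true error. This gives (H1) and (H4). Lemma 1 gives (H2), and $\tau$ stays on the circle, as (H3) requires.

Every $\rho<\mu/2=1/2$ is less than $4(\beta-\alpha)$. The two intervals that Lemma 2 requires $E$ to meet have length at least $3/16>2/p$, so $E$ meets both. Lemma 2 now gives

$$a^e=\tfrac12,\qquad a^*=1-2^{-t-1},\qquad b=1.$$

Therefore $2(1-2^{-t})\,a^e=1-2^{-t}<a^*<b$. ∎

For $t=2$, the enumeration scores $1/2$ and Agora scores $7/8$. The ratio is $7/4$, against a claimed maximum of $3/2$, and the discarded hyperparameter set would have scored $1$. Appendix A shows that the same failure occurs for a typical large evaluation set.

*Remark 2 (Other readings).* One might restrict (H5) to datasets labeled by $c$, in which case singletons force $S=c$. One might also restrict it further to large such datasets, or ask for accuracy $2/3$ under $\mathcal P$. The labeler $S=c$ satisfies all these versions, so part 3 refutes each resulting theorem.

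The example also meets the informal description of perfect memory in [1]. By (1), enlarging a dataset labeled by $c$ changes no prediction on its old points. It also never turns a correct prediction into a wrong one anywhere in $X$.

*Remark 3 (No other constant works).* Take any rationals $0<u<v\le1$. Apply Lemma 2 with $\alpha=1-v$, $\beta=1-u$, $\gamma=(1+\beta)/2$ and a small $\rho$. Choose $E$ as above, with $p$ a large common denominator of $\alpha,\beta,\gamma/2$ and $1/2$. Then $(a^e,a^*,b)=(u,v,1)$, so the ratio $a^*/a^e$ is unbounded.

The choice $(u,v)=(1/2,2/3)$ also shows that the accuracy bound $1-2^{-k}$ for iteration $k$ in [1, Lemma 5] can fail when $S=c$.

*Remark 4 (Where the original argument breaks).* Appendix A of [1] infers (C2) from the lower bounds $a^e\ge1/2$ and $a^*\ge1-2^{-t}$. That inference needs an upper bound on $a^*$. Appendix C of [1] compares the output with models trained in earlier iterations, whereas (C3) concerns models retrained on $D^*$. Agora never retrains a pruned set.

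### 5.4 Proof of Theorem 2

Definition 1 constrains only training accuracy, so it says nothing about $E$. The counting argument in [1, Appendix B] needs a property that does. We make one explicit.

**Definition 2 (Local memory).** Timaeus has *local memory* on an input if, in every run, the following holds for all $k$, all $\theta\in\Theta^{(k+1)}$ and all $\langle x,y\rangle\in E$. We have $h_{k+1,\theta}(x)=y$ whenever

- (a) $h_{k,\theta}(x)=y$, or
- (b) iteration $k$ appended $\langle\tau(x),y\rangle$ to the training set.

Call the hyperparameter set that produced the incumbent the *leader*.

**Theorem 2.** *Fix $D$ and $E$, and assume that:*

1. *Timaeus has local memory;*
2. *for each $\langle x,y\rangle\in E$, with probability at least $2/3$, the point $\tau(x)$ is not a point of $E$ and Socrates labels it $y$;*
3. *the members of $\Theta$ are nonempty and pairwise disjoint, and Step 3 sorts the leader last among the sets with its score.*

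*Then*

$$\mathbb E[1-a^*]\le3^{1-t}(1-a^e), \tag{2}$$

*and (C3) holds with probability at least $1-3^{1-t}|E|$. If $a^e\ge1/2$, then $\mathbb E[a^*]\ge1-2^{-t}$.*

*Proof.* After Step 1 of iteration $k$, let $\lambda_k$ be the leader and let $R_k\subset E$ be the set of the incumbent's mistakes.

Let $k<t$, and suppose that $\lambda_k\in\Theta^{(k)}$, as is the case for $k=1$. The incumbent is $h_{j,\lambda_k}$ for some $j\le k$. By (a), every mistake of $h_{k,\lambda_k}$ lies in $R_k$. So $\lambda_k$ scores at least as well as the incumbent, and therefore has the top score of iteration $k$. It is sorted last and survives pruning. The next leader is either $\lambda_k$ or another member of $\Theta^{(k+1)}$, so by induction this argument applies to every $k<t$.

By (a), the mistakes of $h_{k+1,\lambda_k}$ also lie in $R_k$. By (b) and assumption 2, each element of $R_k$ remains a mistake with conditional probability at most $1/3$. The next incumbent is at least as accurate as $h_{k+1,\lambda_k}$, so

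$$\mathbb E|R_{k+1}|\le\tfrac13\,\mathbb E|R_k|.$$

Since $|R_1|=(1-a^e)|E|$ and $|R_t|=(1-a^*)|E|$, this proves (2).

Next, $\Pr[R_t\ne\emptyset]\le\mathbb E|R_t|\le3^{1-t}|E|$, and $R_t=\emptyset$ gives $a^*=1\ge b$. Finally, if $a^e\ge1/2$, the right side of (2) is at most $3^{1-t}/2\le2^{-t}$. ∎

*Remark 5.* When $a^e=1/2$, Theorem 2 gives $\mathbb E[a^*/a^e]\ge2(1-2^{-t})$. The constant of [1] thus reappears as a lower bound. Appendix B exhibits learners with local memory and shows that (2) can hold with equality.

## 6 Concluding Remarks

The printed correctness theorem for Agora has a two-line proof, but it applies to no input. Once an error-free labeler is allowed, the only conclusion that remains is that Agora does no worse on $E$ than an enumeration.

Geometric improvement requires an assumption that links a synthetic point to the evaluation point that generated it. Local memory is one such assumption. It is strong, and we do not claim it for neural networks or decision trees. Given it, the proof is a count of mistakes and needs no topology. Our results do not bear on the experiments in [1], and we leave open which weaker conditions would explain them.

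## Appendix A: The Counterexample for Random Evaluation Sets

Keep $t,\alpha,\beta,\gamma$ and $D$ from part 3 of Theorem 1. Let $E$ be an i.i.d. sample of even size $p$, conditioned on being balanced. We show that (C2) and (C3) both fail with probability tending to $1$ as $p\to\infty$.

The strict inequalities

$$2(1-2^{-t})(1-e(\beta))<1-e(\alpha)<1$$

hold when $e(\alpha)=\alpha$ and $e(\beta)=\beta$. So there is an $\eta>0$ such that they hold whenever $|e(w)-w|\le\eta$ for all $w\in W$. We may take $\eta$ smaller than any prescribed $\epsilon$.

Hoeffding's inequality [8] states that the mean of $p$ independent $[0,1]$-valued variables differs from its expectation by more than $\eta$ with probability at most $2\exp(-2p\eta^2)$. Before conditioning, the probability that $|e(w)-w|>\eta$ for some $w$, or that $E$ misses one of the two intervals in Lemma 2, is therefore at most

$$6\exp(-2p\eta^2)+(3/4)^p+(13/16)^p.$$

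The number of positive labels is binomial with mode $p/2$, so $E$ is balanced with probability at least $1/(p+1)$. Conditioning multiplies the bound above by at most $p+1$, and the product still tends to $0$. Lemma 2 gives the claim.

## Appendix B: Learners With Local Memory

Suppose $\tau$ takes values in $X$. Let each $\theta$ specify a finite class of classifiers that contains $c$ and the constant $1$, and is closed under pointwise minimum. Suppose every member is constant on the part of $X$ within distance $\rho/4$ of each point of $E$. The closure algorithm [5, 6] returns the least member that equals $1$ on all positively labeled training points. We check that it has local memory, whatever Socrates does.

We claim that every positively labeled training point is truly positive. This holds for $D$. While it holds, every trained model is at most $c$ pointwise, so the incumbent errs only on positive points. The points generated from those are truly positive too, since $c$ is constant nearby. The claim follows by induction.

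Negative points of $E$ are therefore never misclassified. The trained model can only increase as data are added, which gives (a). Appending $\langle\tau(x),1\rangle$ forces the value $1$ at $\tau(x)$, and hence at $x$, which gives (b).

To attain (2), cut the circle into an even number $p\ge4$ of equal arcs, and let $c$ alternate between them. Let $E$ consist of the midpoints, and let $D$ consist of two other points, one with each label. Take $\rho$ small enough that $\tau$ keeps each midpoint in its arc. Let every $\theta_i=\{i\}$ use the class of all functions that are constant on each arc. Let Socrates be wrong on exactly one third of the neighborhood that $\tau$ samples around each midpoint.

The trained model is then $1$ exactly on the arcs that contain a positively labeled training point. Each initial mistake survives the $t-1$ augmentations before the last training with probability exactly $3^{1-t}$. Hence (2) holds with equality.
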